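# The Price of Diversity in Counterfactual Plans under Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual plan offers a rejected applicant $J$ ways to obtain a favorable decision. It should be cheap, diverse, and likely to remain valid after the classifier is updated. We determine which combinations of these goals are attainable for linear classifiers, with Euclidean proximity, determinantal diversity, and worst-case joint validity over a Gelbrich ambiguity set. For every plan size and dimension, we characterize the best diversity per counterfactual up to constant factors in diversity and risk, and we attain it in polynomial time. For large plans and well-conditioned moments we determine the Pareto frontier exactly, in closed form when the covariance is isotropic. In this regime the cost of a diverse, jointly valid plan grows like $\log J$, and asymptotically optimal plans need only $O(\log J)$ directions. The proofs combine an ellipsoidal description of valid plans with a dimension-free estimate of the largest kernel determinant in an ellipsoid.

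## 1 Introduction

When a classifier denies someone a loan or an admission, a counterfactual explanation describes a change that would reverse the decision (Wachter et al., 2017; Ustun et al., 2019). The provider rarely knows which changes the person finds easy. It is therefore common to offer a plan of several counterfactuals and let the person choose (Russell, 2019; Dandl et al., 2020). Mothilal et al. (2020) score such a plan by its average distance from the input and by a determinant that measures its diversity.

The classifier may change before the advice is carried out. For a single counterfactual, protection against this change and its cost have been studied extensively (Upadhyay et al., 2021; Pawelczyk et al., 2023; Nguyen et al., 2023; Kayastha et al., 2024; Turbal et al., 2026). For plans, Bui et al. (2022) introduced the worst-case probability $L^\star$ that all counterfactuals remain valid, given approximate first and second moments of the future parameters. They evaluate $L^\star$ by semidefinite programming. Their COPA method replaces it by a proxy and applies gradient descent to a weighted sum of proximity, diversity and that proxy.

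This leaves open how good a plan can be. Each new counterfactual is another way for the plan to fail, so diversity must be paid for in cost or in validity. To our knowledge, neither the size of this price nor an algorithm with a guarantee on all three criteria is known. Sabu et al. (2026) give a recent generator of diverse recourses, and Vidal & Ferry (2026) survey the area. Algorithms for determinant maximization, such as that of Nikolov (2015), select from a finite list under a cardinality constraint. Here the candidates form a continuum and are coupled by a robust joint chance constraint (Zymler et al., 2013).

Our answer is simplest when the nominal covariance is $\sigma^2I$, every feature is mutable, and the dimension is at least $1.38\log J$. Suppose that $\sqrt\varepsilon\|\widehat\mu\|_2>\sigma\sqrt{1-\varepsilon}+\rho$, where $\widehat\mu$ is the nominal mean and $\rho$ is the Gelbrich radius. Among plans with proximity at most $r$ and $L^\star\ge1-\varepsilon$, as $J\to\infty$,

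$$
\sup\ \mathrm{Diversity}^{1/(J-1)}=\psi\!\left(\frac{\gamma\, r\,\big(\sqrt\varepsilon\,\|\widehat\mu\|_2-\sigma\sqrt{1-\varepsilon}-\rho\big)}{\sigma\log J}\right)+o(1),\tag{1}
$$

where

$$
\psi(z)=e^{1/(2z^2)}\operatorname{erfc}\Big(\frac1{\sqrt2\,z}\Big),\qquad
\gamma=\max_{0<p<1}\frac{-p\log p-(1-p)\log(1-p)}{\sqrt p}\approx1.125 .
$$

**Contributions.** We provide

1. necessary and sufficient conditions for joint validity in terms of an ellipsoid containing the plan (Section 2);
2. the largest diversity of $J$ points in any ellipsoid, up to universal constants (Section 3);
3. an approximation of the three-way frontier for arbitrary moments, with a polynomial-time construction, and the exact frontier for large plans (Section 4).

Section 5 gives examples. The proofs are in the appendix.

**General setup.** We adopt the model of Bui et al. (2022). A classifier with parameter $\theta\in\mathbb R^d$ accepts $x$ when $\theta^\top x\ge0$. Fix $\widehat\mu\in\mathbb R^d$, $\widehat\Sigma\succ0$ and $\rho\ge0$. The ambiguity set $\mathbb B$ consists of all distributions whose mean $\mu$ and covariance $\Sigma$ satisfy

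$$
\|\mu-\widehat\mu\|_2^2+\mathrm{Tr}\big[\Sigma+\widehat\Sigma-2(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2})^{1/2}\big]\le\rho^2 .
$$

A plan for the input $x_0$ is a family of $J\ge2$ points $x_j\in x_0+V$. Here $V$ is a subspace of dimension $n\ge1$, which allows for immutable features and a bias coordinate. The three criteria are

$$
\mathrm{Proximity}=\frac1J\sum_{j=1}^J\|x_j-x_0\|_2,\qquad
L^\star=\inf_{\mathbb Q\in\mathbb B}\mathbb Q\big(x_j^\top\tilde\theta>0\ \ \forall j\in[J]\big),
$$

$$
\mathrm{Diversity}=\det K,\qquad K_{ij}=(1+\|x_i-x_j\|_2)^{-1}.
$$

We normalize diversity as $D=(\det K)^{1/(J-1)}\in[0,1]$. This is the geometric mean of the factors by which successive counterfactuals multiply the determinant.

**Definition 1.1 (Frontier).** For $r>0$ and $\varepsilon\in(0,1)$, let $D^\star(r,\varepsilon)$ be the supremum of $D$ over plans with $\mathrm{Proximity}\le r$ and $L^\star\ge1-\varepsilon$. It is $0$ if there is no such plan.

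**Notations.** The quadratic form $\widehat\Sigma$ restricted to $V$ has eigenvalues $\sigma_1^2\le\dots\le\sigma_n^2$ and orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n\in V$. For $P\succeq0$, let $\mathcal E(P)=\{P^{1/2}u:\|u\|_2\le1\}$, and let $\|P\|$ be the spectral norm. Logarithms are natural and $0\in\mathbb N$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Ellipsoidal Structure of Valid Plans

**Definition 2.1 (Slack).** The slack of $x$ at risk level $\varepsilon$, and the largest slack available at cost $r$, are

$$
s_\varepsilon(x)=\sqrt\varepsilon\,\widehat\mu^\top x-\sqrt{1-\varepsilon}\,\|\widehat\Sigma^{1/2}x\|_2-\rho\|x\|_2,\qquad
B(r,\varepsilon)=\max_{x\in x_0+V,\ \|x-x_0\|_2\le r}s_\varepsilon(x).
$$

A single nonzero counterfactual has worst-case validity at least $1-\varepsilon$ exactly when its slack is nonnegative (Nguyen et al., 2021). The function $s_\varepsilon$ is concave and positively homogeneous. Hence $B$ is concave and nondecreasing in $r$, and it is the value of a second-order cone program.

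**Sufficient condition.** Positive slack pays for an ellipsoid of counterfactuals.

**Proposition 2.2 (Valid ellipsoids).** Let $\bar x\neq0$ and $P\succeq0$ satisfy

$$
\sqrt\varepsilon\,\|P^{1/2}\widehat\mu\|_2+\mathrm{Tr}[\widehat\Sigma P]^{1/2}+\rho\|P\|^{1/2}\le s_\varepsilon(\bar x).\tag{2}
$$

Then every plan contained in $\bar x+\mathcal E(P)$ has $L^\star\ge1-\varepsilon$.

**Necessary condition.** Every valid plan has nearly this form. Part (a) below loses a constant factor. Part (b) avoids that loss by exempting a few directions.

**Theorem 2.3 (Enclosing ellipsoid).** Let a plan satisfy $1-L^\star<\varepsilon'<1$.

(a) There is $P\succeq0$ with $\mathrm{Tr}[\widehat\Sigma P]\le1$ and $\rho^2\|P\|\le1$ such that, for all $\varepsilon\in(\varepsilon',1)$ and $j\in[J]$, we have $s_\varepsilon(x_j)>0$ and

$$
x_j\in\frac{\sqrt{\varepsilon'}}{\sqrt\varepsilon-\sqrt{\varepsilon'}}\,s_\varepsilon(x_j)\,\mathcal E(P).
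$$

(b) For every integer $k\ge1$ there are a subspace $F$ with $\dim F\le k$ and a matrix $P\succeq0$ with $\mathrm{Tr}[\widehat\Sigma P]\le1$ such that $x_j\in F+b_j\mathcal E(P)$ for all $j\in[J]$, where

$$
b_j=s_{\varepsilon'}(x_j)+\frac{1+\rho\|\widehat\Sigma^{-1/2}\|}{(1-\sqrt{\varepsilon'})\sqrt k}\,\widehat\mu^\top x_j\ \ge0 .
$$

Neither condition involves $J$. Validity limits the size of an ellipsoid, and it remains to find how much diversity an ellipsoid can hold.

## 3 Diversity Bounds in an Ellipsoid

For $R\in\mathbb R^n_+$ put $\|x\|_R=(\sum_ix_i^2/R_i^2)^{1/2}$, with $0/0=0$, and let $\mathcal E_R=\{x:\|x\|_R\le1\}$.

**Definition 3.1 (Mesh).** The mesh $\delta_J(R)$ is the largest $\delta$ such that $\mathcal E_R$ contains at least $J$ points of the grid $\delta\mathbb N^n$. We set $\delta_J(0)=0$.

The mesh is the reciprocal of the $J$-th smallest value of $\|\cdot\|_R$ on $\mathbb N^n$. Best-first search computes it in time polynomial in $J$ and $n$.

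**Theorem 3.2 (Diversity of an ellipsoid).** For all $n\ge1$, $J\ge2$ and $R\in\mathbb R_+^n$:

(i) any points with $\frac1J\sum_j\|x_j\|_R\le1$ have $D\le C\delta_J(R)$;

(ii) there are $J$ points in $\mathcal E_R$ with $D\ge c\min\{1,\delta_J(R)\}$, and they can be found in expected time polynomial in $J$ and $n$.

Running times count real arithmetic operations, elementary functions and Gaussian draws. Spectral bounds for distance matrices based on the minimum separation depend on the dimension (Ball, 1992). The constants here do not.

**Geometric intuition.** The kernel $1/(1+\|x-y\|_2)$ is an average of Gaussian kernels whose random length scale has distribution function $\psi$. Scales fine enough to tell the points apart contribute nearly the identity matrix. Coarser scales contribute a matrix of nearly low rank. Thus $D$ is roughly $\psi(z)$, where $z$ is the coarsest scale that resolves the plan. The theorem identifies the best possible $z$ with the mesh.

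## 4 Plan Construction and the Pareto Frontier

### 4.1 Plans of every size

Write $B=B(r,\varepsilon)$ and suppose $B>0$. Let $\bar R=\min\{r,B/\rho\}$, with $\bar R=r$ if $\rho=0$. Define

$$
\mathcal R=\Big\{R\in[0,\bar R]^n:\ \sum_i\sigma_i^2R_i^2\le B^2\Big\},\qquad
\delta(r,\varepsilon)=\sup_{R\in\mathcal R}\delta_J(R).
$$

**Theorem 4.1 (Frontier up to constants).** Suppose that $B>0$ and $B(r/2,\varepsilon)\ge0$. Then for every $\eta\in(0,1)$,

$$
c\,\eta\,D^\star\big(r,(1-\eta)\varepsilon\big)\ \le\ \min\{1,\delta(r,\varepsilon)\}\ \le\ C\,D^\star(r,\varepsilon).
$$

The procedure below returns a plan with $\mathrm{Proximity}\le r$, $L^\star\ge1-\varepsilon$ and $D\ge c\min\{1,\delta(r,\varepsilon)\}$.

The second hypothesis says that half the budget suffices to reach nonnegative slack. Nothing is assumed about $J$, $d$, $\rho$ or the condition number of $\widehat\Sigma$.

The search over $\mathcal R$ reduces to $n^2$ candidates. For $k,m\in[n]$ let

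$$
R^{k,m}_i=\frac{\mathbf 1_{i\le k}}2\min\Big\{\bar R,\frac B{\sigma_i\sqrt k}\Big\}+\frac{\mathbf 1_{i\le m}}2\min\Big\{\bar R,\frac B{(\sigma_1^2+\dots+\sigma_m^2)^{1/2}}\Big\}.
$$

**Lemma 4.2 (Candidate ellipsoids).** Every $R^{k,m}$ belongs to $\mathcal R$, and $\max_{k,m}\delta_J(R^{k,m})\ge c\,\delta(r,\varepsilon)$.

**Construction procedure.**

1. Compute $B$ and a point $\bar x$ attaining $B(3r/4,\varepsilon)$.
2. Choose the candidate $R=R^{k,m}$ with the largest mesh.
3. Use Theorem 3.2(ii) to find $y_1,\dots,y_J\in\mathcal E_{R/12}$, and return $x_j=\bar x+\sum_iy_{ji}\mathbf e_i$.

This takes two second-order cone programs, one eigendecomposition, and expected polynomial time for the rest.

**Proposition 4.3 (Logarithmic price).** We have $\delta(r,\varepsilon)\le\sqrt2\gamma B/(\sigma_1\log J)$. If $k=\lceil\log_2J\rceil\le n$, then $\delta(r,\varepsilon)\ge\min\{\bar R/\sqrt k,\ B/(\sigma_kk)\}$.

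### 4.2 The exact frontier for large plans

Let $g(\nu)=(1+\nu)\log(1+\nu)-\nu\log\nu$ be the entropy of the geometric distribution on $\mathbb N$ with mean $\nu$. Define

$$
W=\min\Big\{\sum_{i=1}^n\sigma_i\sqrt{\nu_i(1+\nu_i)}\ :\ \nu\in\mathbb R^n_+,\ \ \sum_{i=1}^ng(\nu_i)\ge\log J\Big\}.
$$

The substitution $p=\nu/(1+\nu)$ shows that $\gamma=\max_{\nu>0}g(\nu)/\sqrt{\nu(1+\nu)}$.

Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Call an instance *regular* if

- $\|x_0\|_2$, $\|\widehat\mu\|_2$ and $\rho$ are at most $\Lambda$, and $\Lambda^{-1}I\preceq\widehat\Sigma\preceq\Lambda I$;
- $n\ge\Lambda^{-1}\log J$;
- some unit vector in $V$ has slack at least $\Lambda^{-1}$.

**Theorem 4.4 (Exact frontier).** As $J\to\infty$, uniformly over regular instances and over $r>0$,

$$
D^\star(r,\varepsilon)=\psi\Big(\frac{B(r,\varepsilon)}W\Big)+o(1),
$$

where $\psi(z)=0$ for $z\le0$.

The problem thus separates. The cost budget, risk level and Gelbrich radius enter only through $B$, which concerns one counterfactual. The plan size enters only through $W$.

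The proof borrows from quantum information theory. A Gaussian kernel is the overlap of two coherent states, and $g$ is the capacity function of the pure-loss bosonic channel (Giovannetti et al., 2004). Our lower bound uses the greedy coding idea of Feinstein (1954) and the spectral viewpoint of Hausladen et al. (1996). Our upper bound is a strong converse by dimension counting, as in Wilde & Winter (2014). Bach (2023) develops related links between kernels and quantum entropy. The appendix does not assume any result from these papers.

## 5 Examples

Let $\widehat\Sigma=\sigma^2I$ and $V=\mathbb R^d$. Keep $\sigma,\rho,\varepsilon,\|\widehat\mu\|_2$ fixed and $x_0$ bounded, and suppose that $\bar s=\sqrt\varepsilon\|\widehat\mu\|_2-\sigma\sqrt{1-\varepsilon}-\rho>0$.

**Optimal plans.** Here $B=\bar sr+O(1)$. The maximum defining $\gamma$ is attained at $p\approx0.2415$, where $g\approx0.729$. If $d\ge1.38\log J$, then $W=(1+o(1))\sigma\log J/\gamma$, which proves (1). Equivalently, the least proximity of a plan with $L^\star\ge1-\varepsilon$ and $D\ge D_0\in(0,1)$ is

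$$
(1+o(1))\,\frac{\sigma\,\psi^{-1}(D_0)}{\gamma\,\bar s}\,\log J .
$$

**The union bound.** By the tightness of Cantelli's inequality, each counterfactual has worst-case failure probability at least $(1+\|\widehat\mu\|_2^2/\sigma^2)^{-1}$. Adding up individual risks therefore certifies at most $\varepsilon(1+\|\widehat\mu\|_2^2/\sigma^2)$ counterfactuals, whatever their cost.

**The COPA proxy.** COPA measures validity by $\min_j\widehat\mu^\top x_j/\|\widehat\Sigma^{1/2}x_j\|_2$. Let $d>J$ and $x_j=t\widehat\mu+u_j$, with $u_1,\dots,u_J$ orthonormal and orthogonal to $\widehat\mu$. Then $D\ge2-\sqrt2$, and the proxy tends to its largest possible value as $t\to\infty$.

Now let $\tilde\theta=\widehat\mu\pm\sigma\sqrt J\,u_I+\sigma\omega$. The sign and the index $I$ are uniform, $\omega$ is standard normal on the orthogonal complement of the $u_j$, and all three are independent. This distribution has the nominal moments. If $t=o(\sqrt J)$, then $x_I$ is rejected with probability $1/2-o(1)$. So for $\varepsilon<1/2$, these plans need proximity of order at least $\sqrt J$, while order $\log J$ is optimal. The proxy does not detect the difference.

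## 6 Conclusion

We have determined the trade-off between proximity, determinantal diversity and worst-case joint validity: up to constants for plans of every size, and exactly for large regular instances. A near-optimal plan is built by finding one counterfactual with large slack and spending that slack along the least uncertain directions of the model.

The universal constants in our proofs are large, and Theorem 4.4 is asymptotic. For small plans the results therefore give orders of magnitude rather than accurate numbers. Box constraints, non-Euclidean costs and nonlinear classifiers are not covered.

## References

- F. Bach. Information theory with kernel methods. *IEEE Transactions on Information Theory*, 69, 2023.
- K. Ball. Eigenvalues of Euclidean distance matrices. *Journal of Approximation Theory*, 68, 1992.
- N. Bui, D. Nguyen, and V. A. Nguyen. Counterfactual plans under distributional ambiguity. *ICLR*, 2022.
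- S. Dandl, C. Molnar, M. Binder, and B. Bischl. Multi-objective counterfactual explanations. *PPSN*, 2020.
- A. Feinstein. A new basic theorem of information theory. *Transactions of the IRE Professional Group on Information Theory*, 4, 1954.
- M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147, 1990.
- V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro, and H. P. Yuen. Classical capacity of the lossy bosonic channel: The exact solution. *Physical Review Letters*, 92, 2004.
- P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters. Classical information capacity of a quantum channel. *Physical Review A*, 54, 1996.
- K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14, 1962.
- K. Kayastha, V. Gkatzelis, and S. Jabbari. Learning-augmented robust algorithmic recourse. arXiv:2410.01580, 2024.
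- R. K. Mothilal, A. Sharma, and C. Tan. Explaining machine learning classifiers through diverse counterfactual explanations. *FAccT*, 2020.
- D. Nguyen, N. Bui, and V. A. Nguyen. Distributionally robust recourse action. *ICLR*, 2023.
- V. A. Nguyen, S. Shafiee, D. Filipović, and D. Kuhn. Mean-covariance robust risk measurement. arXiv:2112.09959, 2021.
- A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
- M. Pawelczyk, T. Datta, J. van den Heuvel, G. Kasneci, and H. Lakkaraju. Probabilistically robust recourse: Navigating the trade-offs between costs and robustness in algorithmic recourse. *ICLR*, 2023.
- C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- C. Russell. Efficient search for diverse coherent explanations. *FAccT*, 2019.
- A. Sabu, H. Suresh, and N. C. Krishnan. Diverse and plausible algorithmic recourse via tractable recourse distributions. arXiv:2608.04677, 2026.
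- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.
- B. Turbal, I. Voitsitska, and L. Semenova. ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. arXiv:2602.07674, 2026.
- S. Upadhyay, S. Joshi, and H. Lakkaraju. Towards robust and reliable algorithmic recourse. *NeurIPS*, 2021.
- B. Ustun, A. Spangher, and Y. Liu. Actionable recourse in linear classification. *FAccT*, 2019.
- L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49, 2007.
- T. Vidal and J. Ferry. Trustworthy machine learning through the lens of combinatorial optimization: Survey and research perspectives. arXiv:2607.07762, 2026.
- S. Wachter, B. Mittelstadt, and C. Russell. Counterfactual explanations without opening the black box: Automated decisions and the GDPR. *Harvard Journal of Law & Technology*, 2017.
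- M. M. Wilde and A. Winter. Strong converse for the classical capacity of the pure-loss bosonic channel. *Problems of Information Transmission*, 50, 2014.
- S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137, 2013.

## A Proofs

### A.1 Proofs of Section 2

Let $\hat\theta$ denote a random vector with mean $\widehat\mu$ and covariance $\widehat\Sigma$. We use the theorem of Gelbrich (1990) in the following form.

**(G)** If $\mathbb E\|\zeta\|_2^2\le\rho^2$, then the law of $\hat\theta+\zeta$ belongs to $\mathbb B$. Conversely, every member of $\mathbb B$ has the same first two moments as some such sum.

**Proof of Proposition 2.2.** Put $\kappa=\|P^{1/2}\widehat\mu\|_2$. Suppose that under some $\mathbb Q\in\mathbb B$ the event $\mathcal F=\{\min_jx_j^\top\tilde\theta\le0\}$ has probability $p>\varepsilon$. Let $m$ and $v$ be the mean and standard deviation of $\bar x^\top\tilde\theta$. By (G),

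$$
(m-\widehat\mu^\top\bar x)^2+(v-\|\widehat\Sigma^{1/2}\bar x\|_2)^2\le\rho^2\|\bar x\|_2^2 .
$$

Two applications of Cauchy–Schwarz give

$$
\mathbb E_{\mathbb Q}[\bar x^\top\tilde\theta\,\mathbf 1_{\mathcal F}]\ge pm-\sqrt{p(1-p)}\,v\ge\sqrt p\,s_p(\bar x).
$$

On $\mathcal F$ we have $\bar x^\top\tilde\theta\le\kappa+\|P^{1/2}(\tilde\theta-\widehat\mu)\|_2$. By (G), the same expectation is thus at most $p\kappa+\sqrt p\,(\mathrm{Tr}[\widehat\Sigma P]^{1/2}+\rho\|P\|^{1/2})$. With (2), this gives

$$
s_p(\bar x)-\sqrt p\,\kappa\le s_\varepsilon(\bar x)-\sqrt\varepsilon\,\kappa .
$$

But (2) also implies $\widehat\mu^\top\bar x\ge\kappa$, so the left side is strictly increasing in $p$. This is a contradiction. ∎

**Proof of Theorem 2.3.** *A quadratic certificate.* Let $\mathcal Z$ be the convex set of quadratic polynomials that are nonnegative on $\mathbb R^d$ and at least $1$ on $\{\theta:\min_jx_j^\top\theta\le0\}$. For a pair $M$ of first and second moments, let $\Phi(M)$ be the infimum over $q\in\mathcal Z$ of the expectation of $q$ under $M$. If $M$ has positive definite covariance, then $\Phi(M)$ is the supremum of the failure probability over distributions with moments $M$ (Isii, 1962; Vandenberghe et al., 2007).

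The set of moment pairs of $\mathbb B$ is compact, and it is convex by (G). The function $\Phi$ is concave and nonnegative. Mixing any pair with a vanishing amount of the nominal pair therefore shows that $\Phi\le1-L^\star$ on the whole set. By the minimax theorem (Sion, 1958), some $q\in\mathcal Z$ has expectation at most $\varepsilon'$ throughout $\mathbb B$. Write $q=\|Y\|_2^2$ with $Y(\theta)=A\theta+b$.

Fix a counterfactual $x=x_j$. The image under $Y$ of the half-space $\{\theta:x^\top\theta\le0\}$ is convex and misses the open unit ball. So $u^\top Y\ge1$ on that half-space for some unit vector $u$. This forces $A^\top u=-\tau x$ with $\tau\ge0$, and $u^\top b\ge1$. Moreover $\tau>0$, since otherwise $q\ge1$ everywhere. Dividing $u$ and $\tau$ by $u^\top b$, we obtain

$$
u^\top Y(\theta)=1-\tau x^\top\theta,\qquad\|u\|_2\le1,\qquad x=-A^\top u/\tau .
$$

Let $S=\mathbb E[Y(\hat\theta)Y(\hat\theta)^\top]$, so that $S\succeq A\widehat\Sigma A^\top$ and $\mathrm{Tr}[S]\le\varepsilon'$. For any $w$, (G) gives

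$$
N(w):=\sup_{\mathbb Q\in\mathbb B}\|w^\top Y\|_{L^2(\mathbb Q)}=\sqrt{w^\top Sw}+\rho\|A^\top w\|_2 .
$$

The supremum is attained by taking $\zeta$ proportional to $(w^\top Y(\hat\theta))A^\top w$. The function $N$ is a seminorm with $N(w)\le\sqrt{\varepsilon'}\|w\|_2$. Since $u^\top Su=(1-\tau\widehat\mu^\top x)^2+\tau^2x^\top\widehat\Sigma x$, Cauchy–Schwarz yields

$$
N(u)\ge\sqrt\varepsilon-\tau s_\varepsilon(x)\qquad\text{for every }\varepsilon\in(0,1).\tag{3}
$$

*Part (a).* Take $P=A^\top A/\varepsilon'$. The bounds on $\mathrm{Tr}[S]$ and $N$ give $\mathrm{Tr}[\widehat\Sigma P]\le1$ and $\rho^2\|P\|\le1$. We have $x\in(\sqrt{\varepsilon'}/\tau)\mathcal E(P)$, and (3) gives $\tau s_\varepsilon(x)\ge\sqrt\varepsilon-\sqrt{\varepsilon'}$.

*Part (b).* Let $\Pi$ project onto $k$ leading eigenvectors of $S$, with $\Pi=I$ if there are fewer than $k$. Put $\Pi'=I-\Pi$ and $\varepsilon''=\mathrm{Tr}[\Pi'S]$. As $\|\Pi'S\|\le1/k$ and $S\succeq A\widehat\Sigma A^\top$,

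$$
N(\Pi'u)\le\Delta:=(1+\rho\|\widehat\Sigma^{-1/2}\|)/\sqrt k .
$$

Let $w$ be a unit vector in the range of $\Pi$, and let $\zeta$ attain $N(w)$ as above. Since $\Pi'Sw=0$, the random vectors $\Pi'Y(\hat\theta)$ and $\Pi'A\zeta$ are orthogonal in $L^2$. Hence $\varepsilon'\ge\mathbb E\|Y(\hat\theta+\zeta)\|_2^2\ge N(w)^2+\varepsilon''$. By (3) and Cauchy–Schwarz,

$$
\sqrt{\varepsilon'}-\tau s_{\varepsilon'}(x)\le\|\Pi u\|_2\sqrt{\varepsilon'-\varepsilon''}+\Delta\le\sqrt{\varepsilon'}-\|\Pi'u\|_2\sqrt{\varepsilon''}+\Delta .
$$

Also $1-\tau\widehat\mu^\top x\le\sqrt{\varepsilon'}$, so $1/\tau\le\widehat\mu^\top x/(1-\sqrt{\varepsilon'})$. Together these give $\|\Pi'u\|_2\sqrt{\varepsilon''}/\tau\le b_j$.

Let $F$ be the range of $A^\top\Pi$, and let $P=A^\top\Pi'A/\varepsilon''$. If $\varepsilon''=0$, then $A^\top\Pi'=0$ and we take $P=0$. The decomposition $x=-A^\top\Pi u/\tau-A^\top\Pi'u/\tau$ proves the claim. ∎

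### A.2 Proofs of Section 3

Let $G_z$ be the matrix with entries $\exp(-\|x_i-x_j\|_2^2/(2z^2))$. With $\omega$ standard normal, let $\varphi(x)=e^{\mathrm i\omega^\top x}\in L^2$. Then $G_z$ is the Gram matrix of the unit vectors $\varphi(x_j/z)$, and $\|\varphi(x)-\varphi(y)\|\le\|x-y\|_2$.

Let $T=|Z|/\xi$, with $Z$ standard normal and $\xi$ an independent standard exponential variable. Its distribution function is $\mathbb Ee^{-|Z|/z}=\psi(z)$. Its density $\sqrt{2/\pi}\,\mathbb E[\xi e^{-z^2\xi^2/2}]$ is decreasing and less than $1$. Hence $\psi$ is concave on $\mathbb R_+$, and $\psi(z)\ge c\min\{1,z\}$.

**Lemma A.1 (Length scales).**

(a) $K=\mathbb E\,G_T$.

(b) $D\ge\psi(z)(\det G_z)^{1/(J-1)}$ for all $z>0$.

(c) Let $\Pi$ project onto the orthogonal complement of a subspace $\mathcal S\subseteq\mathbb R^J$. If $\varphi_j=\sum_lf_l(j)h_l$ with $f_l\in\mathcal S$ and $h_l\in L^2$, then

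$$
\mathrm{Tr}[\Pi G_z]\le\sum_j\|\varphi(x_j/z)-\varphi_j\|^2 .
$$

*Proof.* (a) For $t\ge0$ we have $\mathbb E\exp(-t^2\xi^2/(2Z^2))=\mathbb Ee^{-t\xi}=1/(1+t)$.

(b) The matrix $K'=\mathbb E[G_T\mid T\le z]$ is the Hadamard product of $G_z$ with a correlation matrix. Oppenheim's inequality gives $\det K'\ge\det G_z$. Also $K\succeq\psi(z)K'$, and both $K$ and $K'$ have unit diagonal. Taking Schur complements of the first entry gives $\det K\ge\psi(z)^{J-1}\det K'$.

(c) For each $\omega$, the projector $\Pi$ annihilates the vector $(\varphi_j(\omega))_j$. Use that $\Pi$ is a contraction and take expectations. ∎

The next lemma records the standard eigenexpansion of the Gaussian kernel (Rasmussen & Williams, 2006, §4.3.1).

**Lemma A.2 (Eigenexpansion).** Let $\nu_1,\dots,\nu_m>0$ and $v_i=\nu_i(1+\nu_i)$. For $\alpha\in\mathbb N^m$ let $p(\alpha)=\prod_i\nu_i^{\alpha_i}/(1+\nu_i)^{\alpha_i+1}$. There is a map $\chi:\mathbb R^m\to\ell^2(\mathbb N^m)$ with $\langle\chi(x),\chi(y)\rangle=e^{-\|x-y\|_2^2/2}$ such that:

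(a) if $X\sim\mathcal N(0,\operatorname{diag}v)$, then $\mathbb E[\chi(X)\chi(X)^\top]=\operatorname{diag}p$;

(b) under the probability distribution $\alpha\mapsto\chi_\alpha(x)^2$, the coordinates $\alpha_i$ are independent, with

$$
\mathbb E\alpha_i=\nu_i+\frac{x_i^2-v_i}{1+2\nu_i},\qquad\operatorname{Var}\alpha_i=\frac{x_i^2+2v_i^2}{(1+2\nu_i)^2}.
$$

*Proof.* By taking products, assume $m=1$. Put $q=\nu/(1+\nu)$ and $\tilde x=x\sqrt{(1+2\nu)/v}$. With $\mathrm{He}_\alpha$ the probabilists' Hermite polynomials, set

$$
\chi_\alpha(x)=\sqrt{p(\alpha)/\alpha!}\ (1+2\nu)^{1/4}\,e^{-x^2/(2+2\nu)}\,\mathrm{He}_\alpha(\tilde x).
$$

Hermite orthogonality gives (a). The inner products follow from Mehler's formula

$$
\sum_\alpha\frac{q^\alpha}{\alpha!}\mathrm{He}_\alpha(s)\mathrm{He}_\alpha(t)=\frac1{\sqrt{1-q^2}}\exp\frac{2qst-q^2(s^2+t^2)}{2(1-q^2)} .
$$

The same formula shows that $\sum_\alpha w^\alpha\chi_\alpha(x)^2$ is proportional to $(1-q^2w^2)^{-1/2}\exp(\tilde x^2qw/(1+qw))$. The first two derivatives of its logarithm with respect to $\log w$, at $w=1$, give (b). ∎

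**Lemma A.3 (Greedy selection).** In the setting of Lemma A.2, let $\pi_J$ be the sum of the $J$ largest values of $p$. Suppose that $t\in(0,1)$ and $\mathcal X\subseteq\mathbb R^m$ satisfy $\kappa:=\mathbb P(X\in\mathcal X)-\pi_J/t>0$. Then at most $J/\kappa$ draws of $X$ in expectation yield $J$ points of $\mathcal X$ with $\det G_1\ge(1-t)^{J-1}$.

*Proof.* Suppose fewer than $J$ points have been chosen, and let $\Pi$ project onto the span of their images under $\chi$. Appending $X$ multiplies the Gram determinant by $1-\|\Pi\chi(X)\|^2$. By Ky Fan's inequality, $\mathbb E\|\Pi\chi(X)\|^2=\mathrm{Tr}[\Pi\operatorname{diag}p]\le\pi_J$. So with probability at least $\kappa$, the draw lies in $\mathcal X$ and the factor is at least $1-t$. Keep the first such draw and repeat. ∎

**Proof of Theorem 3.2(i).** Remove zero axes and order $R_1\ge\dots\ge R_n>0$.

*Step 1: one approximation space for all coarse scales.* Suppose that $19\mathcal E_R$ contains at most $q$ points of $\mathbb N^n$. We construct at most $q$ real functions $f_l$ on $\mathcal E_R$ such that, for each $u\in(0,1]$, there are $h_l\in L^2$ with

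$$
\Big\|\varphi(ux)-\sum_lf_l(x)h_l\Big\|^2\le Cu^2\qquad\forall x\in\mathcal E_R.\tag{4}
$$

Write $x=a+y$ with $a\in\mathbb Z^n$ a nearest grid point. Then $|a_i|\le2|x_i|$ and $|y_i|\le\min\{|x_i|,1/2\}$. The Hermite generating function gives

$$
\varphi(ux)=\varphi(ua)\,e^{-u^2\|y\|_2^2/2}\sum_{b\in\mathbb N^n}\frac{(\mathrm iu)^{|b|}\,y^b}{b!}\mathrm{He}_b(\omega).\tag{5}
$$

The terms are orthogonal. Their squared norms form the law of independent Poisson variables $b_i$ with means $u^2y_i^2\le1/4$.

Enumerate $\mathbb Z$ as $0,1,-1,2,-2,\dots$, and let $a_i^\sharp\le2|a_i|$ be the position of $a_i$, counted from $0$. The map

$$
\iota(a,b)_i=2^{b_i}(2a_i^\sharp+1)-1
$$

is injective into $\mathbb N^n$, and $\|\iota(a,0)\|_R\le8$. We have $\mathbb E(2^{b_i}-1)^2\le e^{3u^2y_i^2}-1\le5u^2y_i^2$ and $(2a_i^\sharp+1)|y_i|\le5|x_i|$. Therefore

$$
\mathbb E\|\iota(a,b)-\iota(a,0)\|_R^2\le125u^2 .
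$$

By Markov's inequality, deleting from (5) the terms with $\|\iota(a,b)\|_R>9$ causes squared error at most $125u^2$. Next replace $\|y\|_2^2$ in the exponential by $s=\lfloor\|y\|_2^2\rfloor$. This changes the sum by at most $u^2$ in norm. We obtain (4) with the functions

$$
f_{a,b,s}(x)=\mathbf 1\big\{x\text{ rounds to }a,\ \lfloor\|x-a\|_2^2\rfloor=s\big\}\,(x-a)^b,\qquad\|\iota(a,b)\|_R\le9 ,
$$

which do not depend on $u$.

To count the nonzero ones, note that $y_i^2\le1$, $\sum_iy_i^2\ge s$ and $\|y\|_R\le1$. Since the axes are ordered, this implies $\sum_{i\le s}R_i^{-2}\le1$. So the indicator vector $\mathbf 1_{[s]}$ lies in $\mathcal E_R$. The map $(a,b,s)\mapsto2\iota(a,b)+\mathbf 1_{[s]}$ is injective into $19\mathcal E_R\cap\mathbb N^n$, and there are at most $q$ functions.

*Step 2: averaging over scales.* Now let $R$ be arbitrary and $h>19\delta_{q+1}(R)$. Apply Step 1 to $R/h$ and the points $x/h$, with $u=h/T$. When $T<h$, use the zero approximation. Since $T$ has bounded density, the expected squared error at each $x\in\mathcal E_R$ is at most

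$$
C\,\mathbb E\min\{1,h^2/T^2\}\le Ch.\tag{6}
$$

*Step 3: eigenvalues.* Let $\lambda_1\ge\dots\ge\lambda_J$ be the eigenvalues of $K$. Fix $j\ge2$ and put $q=\lceil j/4\rceil$. At most $q-1$ points lie outside $(4J/j)\mathcal E_R$. Let $\mathcal S$ be spanned by their coordinate vectors and by the $q$ functions of Step 2 for this ellipsoid, evaluated at the other points. Then $\dim\mathcal S\le2q-1$, and $j-2q+1\ge j/4$. Ky Fan's inequality, Lemma A.1 and (6) give

$$
\frac j4\lambda_j\le\sum_{i\ge2q}\lambda_i\le\mathrm{Tr}[\Pi K]\le CJ\cdot\frac Jj\,\delta_{q+1}(R).
$$

The $t$-fold sumset of $q+1$ grid points has at least $tq+1$ elements. Taking $t=\lceil(J-1)/q\rceil$ gives $\delta_{q+1}(R)\le t\,\delta_J(R)\le8(J/j)\delta_J(R)$. Hence $\lambda_j\le C(J/j)^3\delta_J(R)$.

Multiply these bounds, using $\lambda_1\le J$ and $\prod_{j\le J}(J/j)\le e^J$. The result is $\det K\le(C\delta_J(R))^{J-1}$. ∎

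**Proof of Theorem 3.2(ii).** By Lemma A.1(b), it suffices to find points with $\det G_z\ge c^{J-1}$ for some $z\ge c\,\delta_J(R)$. This requirement is scale invariant, so assume $\delta_J(R)=1$. Remove the axes with $R_i<1$, on which all grid points of $\mathcal E_R$ vanish. Let $m$ axes remain.

If $m\le200$, take $J$ grid points and $z=1/\sqrt2$. The matrix $(e^{-(a-b)^2})_{a,b\in\mathbb Z}$ is at least $I/5$ by diagonal dominance. Taking tensor products gives $G_z\succeq5^{-200}I$.

Let $m>200$. For $\lambda\ge1$ define

$$
a_i=\sqrt\lambda/R_i,\qquad\beta_i=\max\{a_i,a_i^2\}\le\lambda,\qquad\nu_i=\frac1{e^{\beta_i}-1},\qquad M=\sum_i\beta_i\nu_i .
$$

We always have $\beta_i\nu_i\le1$, and $\beta_i\nu_i\ge1/2$ when $a_i\le1$. So $M/\lambda$ decreases continuously from above $100$ at $\lambda=1$ to at most $1$ at $\lambda=m$. By bisection, choose $\lambda$ with $100\le M/\lambda\le200$.

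In Lemma A.2, $p(\alpha)$ is now proportional to $e^{-H(\alpha)}$, where $H(\alpha)=\sum_i\beta_i\alpha_i$. Under $p$, the variable $H$ has mean $M$ and variance

$$
\sum_i\beta_i\nu_i(\beta_i+\beta_i\nu_i)\le2\lambda M .
$$

At most $2M$ indices have $a_i\le1$. Every $\alpha\in\mathcal E_R\cap\mathbb N^m$ satisfies $\sum_ia_i^2\alpha_i^2\le\lambda$, and hence

$$
H(\alpha)\le\sqrt{2M\lambda}+\lambda\le M/2 .
$$

There are at least $J$ such $\alpha$, so the $J$ largest values of $p$ all occur where $H\le M/2$. Chebyshev's inequality gives $\pi_J\le8\lambda/M\le0.08$.

Checking the cases $a_i\le1$ and $a_i>1$ gives $a_i^2v_i\le2\beta_i\nu_i$. Thus $\mathbb E\|X\|_R^2\le2M/\lambda\le400$, and $\mathbb P(X\in100\,\mathcal E_R)\ge0.96$. Apply Lemma A.3 with $t=1/2$, divide the points by $100$, and take $z=1/100$. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 4.2.** Write $R^{k,m}=(R'+R'')/2$ according to its definition. Both $R'$ and $R''$ lie in the convex set $\mathcal R$.

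Let $R\in\mathcal R$ be nonzero. Sorting it in decreasing order keeps it in $\mathcal R$. Rescale $R$, $B$ and $\bar R$ together so that $\delta_J(R)=1$, and remove the axes shorter than $1$. Let $k\ge1$ be the largest index with $R_k^2\ge k$. Choose $m>k$ to maximize

$$
\lambda=R_m^2\log(em/R_m^2).
$$

If no axes remain after the $k$-th, set $m=k$ and $\lambda=0$. For $i>k$ we have $1\le R_i^2<i$, and so $R_i^2\le\lambda\le m$.

*Counting points of $\mathcal E_R$.* For $i>k$ we have $e^{-3\lambda/R_i^2}\le e^{-3}\min\{1,(\lambda/i)^3\}$. The number of possibilities for the coordinates after the $k$-th is therefore at most

$$
e^{3\lambda}\prod_{i>k}\sum_{t\in\mathbb N}e^{-3\lambda t^2/R_i^2}\le\exp\Big(3\lambda+2\sum_{i\ge1}\min\{1,(\lambda/i)^3\}\Big)\le e^{6\lambda}.
$$

In the first $k$ coordinates, the unit cubes attached to the grid points lie in twice the ellipsoid, because $\sum_{i\le k}R_i^{-2}\le1$. By volume, there are at most $C^k\prod_{i\le k}(R_i/\sqrt k)$ possibilities for these coordinates. Moreover,

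$$
R_i/R_i'\le\max\{1,\sqrt k\,\sigma_iR_i/B\}\le\exp\big(k\sigma_i^2R_i^2/(2B^2)\big),
$$

and the product of these bounds is at most $e^{k/2}$. Consequently

$$
J\le e^{6\lambda}C^k\prod_{i\le k}(R_i'/\sqrt k).
$$

*Counting points of the candidate.* Let $t$ be a sufficiently large universal integer. The box $\prod_{i\le k}[0,tR_i'/\sqrt k]$ lies in $t\mathcal E_{R'}$ and contains at least $Je^{12k-6\lambda}$ grid points. If $m\le2k$, this is at least $J$.

Otherwise let $p=m-k>m/2$ and $q=\min\{p,\lfloor tR_m^2\rfloor\}$. Consider the vectors supported on $q$ of the coordinates $k+1,\dots,m$, with nonzero entries in $[t]$. Their Euclidean norms are at most $t^{3/2}R_m\le t^{3/2}R_m''$. Their number is at least $(pt/q)^q$, which is at least $e^{6\lambda}$ in both cases:

- If $q=p$, it equals $t^p\ge t^{\lambda/2}$.
- If $q<p$, then $q\ge tR_m^2/2$ and $pt/q\ge\max\{t,p/R_m^2\}\ge(em/R_m^2)^{1/2}$. So it is at least $e^{t\lambda/4}$.

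Adding these vectors to the points of the box gives at least $J$ grid points in $(2t+2t^{3/2})\mathcal E_{R^{k,m}}$. ∎

**Proof of Theorem 4.1.** *Construction.* Concavity and $B(r/2,\varepsilon)\ge0$ give $B(3r/4,\varepsilon)\ge B/2$ and $B(2r,\varepsilon)\le3B$.

Let $R\in\mathcal R$ and $P=\sum_iR_i^2\mathbf e_i\mathbf e_i^\top$. Every $y\in\mathcal E(P)$ satisfies $\|y\|_2\le r$, $\rho\|y\|_2\le B$ and $\|\widehat\Sigma^{1/2}y\|_2\le B$. If $x^\star$ attains $B$, superadditivity of the slack gives

$$
3B\ge s_\varepsilon(x^\star+y)\ge B+\sqrt\varepsilon\,\widehat\mu^\top y-2B .
$$

Thus $\sqrt\varepsilon\|P^{1/2}\widehat\mu\|_2\le4B$, and the left side of (2) is at most $6B$. After shrinking the ellipsoid by a factor of $12$, it is at most $B/2\le s_\varepsilon(\bar x)$.

The returned plan therefore has $L^\star\ge1-\varepsilon$ and proximity at most $3r/4+r/12\le r$. Its diversity bound follows from Theorem 3.2(ii) and Lemma 4.2. This also proves the right inequality.

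*Converse.* Consider a plan with proximity at most $r$ and $1-L^\star\le(1-\eta)\varepsilon$. Let $\bar x$ now denote its average. By concavity, the average slack is at most $s_\varepsilon(\bar x)\le B$. Theorem 2.3(a) with $\varepsilon'=(1-\eta/2)\varepsilon$ gives $x_j\in t_j\mathcal E(P)$, where the $t_j$ average at most $4B/\eta$. Hence the vectors $y_j=x_j-\bar x\in V$ have average gauge at most $8B/\eta$ with respect to $\mathcal E(P)$, and average length at most $2r$.

Write $V\cap\mathcal E(P)=\mathcal E(P')$. Then $P'\preceq P$. Its semi-axes $p_1\ge\dots\ge p_n$ satisfy $\rho p_i\le1$, and the trace rearrangement inequality gives $\sum_i\sigma_i^2p_i^2\le\mathrm{Tr}[\widehat\Sigma P']\le1$. So $R_i=\min\{r,Bp_i\}$ defines a member of $\mathcal R$. In coordinates along the axes of $P'$,

$$
\frac1J\sum_j\|y_j\|_R\le2+\frac8\eta\le\frac{10}\eta .
$$

Theorem 3.2(i) gives $D\le C\delta(r,\varepsilon)/\eta$, and $D\le1$ always holds. ∎

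**Proof of Proposition 4.3.** Let $R\in\mathcal R$ and $\delta=\delta_J(R)>0$. Let $\alpha$ be uniform on $J$ points of $\mathbb N^n$ with $\|\alpha\|_R\le1/\delta$. Entropy is subadditive, and geometric laws maximize it on $\mathbb N$ for a given mean. Hence

$$
\log J\le\sum_ig(\mathbb E\alpha_i)\le\gamma\sum_i\sqrt{2\,\mathbb E\alpha_i^2}\le\frac{\sqrt2\gamma\|R\|_2}\delta\le\frac{\sqrt2\gamma B}{\sigma_1\delta}.
$$

For the lower bound, take $k$ axes of length $R_1=\min\{\bar R,B/(\sigma_k\sqrt k)\}$. This ellipsoid contains the $2^k\ge J$ points of $\{0,R_1/\sqrt k\}^k$. ∎

**Proof of Theorem 4.4.** Write $\ell=\log J$. Define $f$ by $f(\sqrt{\nu(1+\nu)})=g(\nu)$, so that

$$
W=\min\Big\{\sum_i\sigma_iy_i:\ y\ge0,\ \sum_if(y_i)\ge\ell\Big\}.
$$

The function $f$ is continuous and strictly increasing, with $f(y)\le\gamma y$. Also $f(y)/y\to0$ as $y\to0$ and as $y\to\infty$. Regularity gives $W=\Theta(\ell)$.

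Let $\mathbf e$ be a unit vector of $V$ with the largest slack. The slack is homogeneous and $O(1)$-Lipschitz, so $B=rs_\varepsilon(\mathbf e)+O(1)$. Both $D^\star$ and $\psi(B/W)$ are nondecreasing in $r$ with values in $[0,1]$, and $\psi$ increases from $0$ to $1$. It therefore suffices to treat $r=\Theta(\ell)$. Fix $a>1$; we let $a\downarrow1$ at the end.

We first note that there is $\eta\in(0,1/2)$, independent of $J$, such that

$$
\sum_i\sigma_iy_i\le W,\quad\sum_if(y_i)\ge\frac\ell2\quad\Longrightarrow\quad\sum_if(ay_i)\ge\sum_if(y_i)+\eta\ell.\tag{7}
$$

Indeed, $\sum_iy_i=O(\ell)$. So the coordinates outside a suitable fixed compact interval in $(0,\infty)$ contribute at most $\ell/4$ to $\sum_if(y_i)$. Hence $\Omega(\ell)$ coordinates lie in that interval, where $f(ay)-f(y)$ has a positive minimum.

***Lower bound.*** Multiply a minimizer for $W$ by $a$ and apply (7). Then delete the coordinates outside a sufficiently large fixed compact interval in $(0,\infty)$. This leaves $O(\ell)$ numbers $y_i=\Theta(1)$ with

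$$
\sum_if(y_i)\ge(1+\eta/2)\ell,\qquad W\le\sum_i\sigma_iy_i\le aW .
$$

Use Lemma A.2 with $v_i=y_i^2$. Under $p$, the variable $-\log p(\alpha)$ has mean $\sum_if(y_i)$ and variance $O(\ell)$. Consequently

$$
\pi_J\le\mathbb P\big(-\log p(\alpha)\le(1+\eta/4)\ell\big)+J^{-\eta/4}=o(1).
$$

Identify $X$ with $\sum_iX_i\mathbf e_i$, and set

$$
z=\frac B{a^3W}=\Theta(1),\qquad S=z\sum_i\sigma_iy_i\le\frac B{a^2},\qquad P=aS\sum_i\frac{zy_i}{\sigma_i}\mathbf e_i\mathbf e_i^\top .
$$

The squared gauge of $zX$ with respect to $\mathcal E(P)$ has mean $1/a$ and variance $O(1/\ell)$. So $zX\in\mathcal E(P)$ with probability $1-o(1)$. Lemma A.3 with $t=\sqrt{\pi_J}$, followed by Lemma A.1(b), gives $J$ points in $\mathcal E(P)$ with $D\ge\psi(z)-o(1)$.

Translate these points by $\bar x=x_0+(r/a)\mathbf e$. We have $\|P\|=O(\ell)$ and $\mathrm{Tr}[\widehat\Sigma P]=aS^2\le B^2/a^3$. Thus the left side of (2) is at most $a^{-3/2}B+O(\sqrt\ell)$, while $s_\varepsilon(\bar x)=B/a+O(1)$. The proximity is at most $r/a+O(\sqrt\ell)$. For large $J$ the plan is therefore feasible, and

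$$
D^\star(r,\varepsilon)\ge\psi\big(B/(a^3W)\big)-o(1).\tag{8}
$$

The plan lies in an affine subspace of dimension $O(\log J)$.

***Upper bound.*** Take any feasible plan. Apply Theorem 2.3(b) with $\varepsilon'=\varepsilon+1/\ell$ and $k=\lceil\sqrt\ell\rceil$. The slack is concave and the average of the plan has norm $O(\ell)$, so

$$
\frac1J\sum_jb_j\le B+o(\ell).\tag{9}
$$

Add $x_0$ to $F$ and apply the $\widehat\Sigma$-orthogonal projection onto $V$. This projection fixes $x_j-x_0$ and does not increase $\mathrm{Tr}[\widehat\Sigma P]$. We may thus assume that

$$
x_j-x_0\in F+b_j\mathcal E(P),\qquad\dim F\le k+1,\qquad\mathcal E(P)\subseteq V,\qquad\mathrm{Tr}[\widehat\Sigma P]\le1 .
$$

*Step 1: one ellipsoid.* Let $\mathcal E=(W/a)\mathcal E(P)$. We show that $\varphi(\mathcal E)$ lies within distance $o(1)$ of a subspace of dimension at most $J^{1-\eta/2}$. This property depends only on inner products, so we may use $\chi$ in place of $\varphi$.

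The decreasing semi-axes of $\mathcal E$ satisfy $\sum_i\sigma_i^2R_i^2\le W^2/a^2$, so $R_i=O(\ell/\sqrt i)$. Deleting all axes after the first $\lceil\ell^3\rceil$ moves each point by $o(1)$. Delete them and the zero axes, and use coordinates along the remaining ones.

Let $h(v)=f(\sqrt v)$. At $v=\nu(1+\nu)$ we have $h'(v)=\log(1+1/\nu)/(1+2\nu)$. So $h$ is concave and subadditive, and $vh'(v)\le\min\{1,h(v)\}$.

Let $\mathcal W=\{w\ge0:\sum_iw_i/R_i^2\le1\}$. For $w\in\mathcal W$, Cauchy–Schwarz gives $\sum_i\sigma_i\sqrt{w_i}\le W/a$. It follows that

$$
\sum_ih(w_i)\le(1-\eta)\ell .
$$

Otherwise (7) would give $\sum_if(a\sqrt{w_i})>\ell$ at cost at most $W$, and a slight shrinking would contradict the minimality of $W$.

Let $w$ maximize $\sum_ih(w_i+\ell^{-4})$ over $\mathcal W$, and put $v_i=w_i+\ell^{-4}$. Then $\sum_ih(v_i)\le(1-\eta)\ell+o(1)$ and $h'(v_i)=O(\log\ell)$. For $x\in\mathcal E$ we have $(x_i^2)_i\in\mathcal W$, so first-order optimality gives

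$$
\sum_ih'(v_i)x_i^2\le\sum_ih'(v_i)v_i=O(\ell).
$$

Use Lemma A.2 with these $v_i$, and let $H(\alpha)=-\log p(\alpha)$. Under the distribution $\chi_\alpha(x)^2$,

$$
\mathbb EH=\sum_i\big[h(v_i)+h'(v_i)(x_i^2-v_i)\big]\le(1-\eta)\ell+o(1),
$$

$$
\operatorname{Var}H=\sum_ih'(v_i)^2(x_i^2+2v_i^2)=O(\ell\log\ell).
$$

By Chebyshev's inequality, all but $o(1)$ of the squared norm of $\chi(x)$ lies on the coordinates with $H(\alpha)\le(1-\eta/2)\ell$, uniformly in $x\in\mathcal E$. Since $\sum_\alpha p(\alpha)=1$, there are at most $J^{1-\eta/2}$ such coordinates.

*Step 2: the exempt directions.* Let $\mathcal X=\{x\in F+\mathcal E:\|x\|_2\le\ell^3\}$. In any such decomposition the $F$-component has norm $O(\ell^3)$. These components admit a $1/\ell$-net of size $\exp(O(\sqrt\ell\log\ell))=J^{o(1)}$. Translation of $x$ acts unitarily on $\varphi(x)$. By Step 1, $\varphi(\mathcal X)$ therefore lies within $o(1)$ of a subspace $\mathcal H$ of dimension at most $J^{1-\eta/2+o(1)}$.

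*Step 3: the determinant.* For each multiple $u$ of $\ell^{-3}$ in $[0,\ell]$, let $\varphi_j^u$ be the projection of $\varphi(u(x_j-x_0))$ onto $\mathcal H$ if $u(x_j-x_0)\in\mathcal X$, and $0$ otherwise. Expand these vectors in a basis of $\mathcal H$. The real and imaginary parts of the coefficients, as functions of $j$, span a subspace $\mathcal S\subseteq\mathbb R^J$ of dimension $q=O(\ell^4\dim\mathcal H)=o(J)$.

For $T\ge1/\ell$, round $1/T$ down to such a multiple $u$, and approximate $\varphi((x_j-x_0)/T)$ by $\varphi_j^u$. If $\|x_j-x_0\|_2\le\ell^2$, the squared error is $o(1)$ when $T\ge ab_j/W$, and at most $1$ otherwise. Only $O(J/\ell)$ points are farther away, and each has squared error at most $4$. The event $T<1/\ell$ has probability $o(1)$. Lemma A.1, concavity of $\psi$ and (9) now give

$$
\frac1J\mathrm{Tr}[\Pi K]\le\frac1J\sum_j\psi\Big(\frac{ab_j}W\Big)+o(1)\le\psi\Big(\frac{aB}W\Big)+o(1),
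$$

where $\Pi$ projects onto $\mathcal S^\perp$. Apply Fischer's inequality to the splitting $\mathcal S\oplus\mathcal S^\perp$, and the arithmetic–geometric mean inequality to each block:

$$
\det K\le\Big(\frac Jq\Big)^q\Big(\frac{\mathrm{Tr}[\Pi K]}{J-q}\Big)^{J-q}.
$$

Since $q=o(J)$, this yields $D\le\psi(aB/W)+o(1)$. Combining it with (8) and letting $a\downarrow1$ proves the theorem. ∎
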